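# The Price of Unknown Active Regions in Functional Quantile Regression with Collinear Curves

Claude

*Autonomous unpublished manuscript*

## Abstract

Daily maximum and minimum temperature move together, yet a locally sparse regression of crop yield on both must say which of them acts in which part of the season. This article finds the statistical cost of that decision. We consider a semi-parametric functional quantile model with a regular error density and a fixed number of sub-Gaussian curves. The curves share a component of Sobolev order $\nu>1/2$ and differ by components of order $\mu\ge\nu$. Each functional coefficient is $r$-Hölder on the whole domain, with $r\ge1$, and is supported on at most $k$ intervals.

We determine the minimax integrated squared error up to constants, for every $k$ and every amount of overlap between the supports. For disjoint supports, fixed $k$ and a fixed covariate distribution, it is
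$$n^{-2r/(2r+2\nu+1)}+n^{-2r/(2r+2\mu)} .$$
The first term is the rate of an oracle who knows the supports, so the oracle rate is attainable if and only if $\mu-\nu\le1/2$. A margin condition with exponent $1/r$ moves this threshold to exactly $1/2+(2\nu+1)/(4r)$. Without that condition, and for $\mu-\nu>1/2$, every estimator also misses the oracle rate at some fixed pair of coefficients supported on two adjacent intervals. The upper bounds are attained by convolution-smoothed quantile regression followed by an assignment step, tuned with the parameters of the class.

*Keywords:* Collinearity, Functional oracle property, Local sparsity, Minimax lower bound

## 1 Introduction

Hot afternoons and cold nights affect a crop differently and call for different interventions. Liu, Hu, You and Cao (2025) regress quantiles of Kansas soybean yield on the daily maximum and minimum temperature curves. Their CLoSE estimator sets each functional coefficient to zero outside an estimated active region. At each of three quantile levels it keeps one curve and discards the other, and they suggest that the high correlation of the curves may be the reason. Their theory asserts a functional oracle property, under which the estimator behaves as if the active regions were known. We ask whether any estimator can match such an oracle when the curves are collinear.

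Fix $\tau\in(0,1)$, $d\ge1$ and $m\ge2$. We observe $n\ge2$ independent copies of $(Z,X,Y)$ from their model,
$$Y=Z^T\alpha+\langle X,\beta\rangle+\varepsilon,\qquad \langle X,\beta\rangle=\sum_{l=1}^m\int_0^1X_l(t)\beta_l(t)\,dt,\qquad P(\varepsilon\le0\mid Z,X)=\tau. \tag{1}$$
Here $Z\in\mathbb R^d$, the error may be heteroscedastic and heavy-tailed, and each $\beta_l$ lies in a Hölder ball of order $r\ge1$.

A *$(k,w)$-pattern* is a list $S=(S_1,\dots,S_m)$ of active regions with two properties. Each $S_l$ is a union of at most $k$ closed intervals. The *overlap*, meaning the set of times that lie in two or more $S_l$, has length at most $w$. Let $\mathcal B(S)$ consist of the coefficients in the Hölder ball with $\beta_l=0$ outside $S_l$. Let $\mathcal B(k,w)$ be the union of $\mathcal B(S)$ over all $(k,w)$-patterns.

To describe collinearity, write $u_+=u_1+\dots+u_m$ and let $\|\cdot\|_{-s}$ be the Sobolev norm of order $-s$. We assume
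$$E\langle X,u\rangle^2\asymp\|u\|_*^2:=\|u_+\|_{-\nu}^2+\delta^2\sum_{l=1}^m\|u_l\|_{-\mu}^2,\qquad \tfrac12<\nu\le\mu,\quad n^{-1/2}\le\delta\le1. \tag{2}$$
The basic example is $X_l=U+\delta V_l$, where $U,V_1,\dots,V_m$ are independent centered stationary Gaussian processes. The spectral density of $U$ is $(1+\omega^2)^{-\nu}$ and that of each $V_l$ is $(1+\omega^2)^{-\mu}$. The case $\mu=\nu$, $\delta=1$ has no asymptotic collinearity.

Under (2), the sum $\beta_+$ is easier to estimate than its division among the curves. If the active regions are disjoint and known, the sum determines every coefficient. Knowledge of the regions can therefore be worth a power of $n$.

Locally sparse estimation for one curve goes back to James et al. (2009), Zhou et al. (2013) and Lin et al. (2017). Hu and Cao (2026) give upper bounds for a locally sparse slope indexed by both time and quantile level. Without sparsity, minimax rates for one slope were found by Hall and Horowitz (2007) and, for quantiles, by Kato (2012). Condition (2) is a multivariate link condition of the kind used by Cardot and Johannes (2010).

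For several curves, Roche (2019) proves oracle inequalities for the group Lasso. Guo et al. (2023) and Wu et al. (2026) attain the oracle prediction rate under conditions that permit consistent selection of whole curves. Mostafaiy (2026) obtains minimax coefficient rates over a Hilbert ball. Leeb and Pötscher (2008) and Pötscher (2009) show that sparse estimators of a finite-dimensional parameter behave badly along moving parameter sequences. Our lower bounds apply to all estimators, sparse or not. We know of no earlier minimax result for locally sparse coefficients of collinear curves.

There are three contributions, all under Conditions 1–3 of Section S1. First, we find the minimax risk over $\mathcal B(k,w)$, uniformly in $(n,k,w,\delta)$ and with no logarithmic gap. For disjoint regions this gives a necessary and sufficient condition for the oracle rate. Second, for disjoint regions we find the minimax risk under a margin condition, which limits how often a coefficient is small but nonzero. The condition moves the threshold but does not remove it. Finally, we prove lower bounds at coefficients that do not change with $n$, the setting in which oracle properties are usually stated. These also bound the width of confidence bands that are valid on the whole domain.

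Section 2 constructs the estimators and Section 3 states the results. Section 4 works out an example with two temperature curves, and Section 5 concludes. The conditions, lemmas and proofs follow in the supplementary sections.

## 2 Sum-and-Assign Method

### 2.1 Convolution-smoothed Pilot Estimator

Let $\{\psi_{ji}\}$ be the orthonormal wavelet basis of $L^2[0,1]$ of Cohen et al. (1993), with regularity greater than $\max(r,\mu)$. Level $j\ge j_0$ has indices $0\le i<2^j$, and the scaling functions are counted as level $j_0-1$. Write $u_{ji}=\int u\psi_{ji}$. For $K\ge1$, let $\operatorname{lev}(K)=\max\{j_0,\lceil\log_2K\rceil\}$, and let $P_K$ project each component onto the levels $j\le\operatorname{lev}(K)$.

Let $\rho_\tau$ be the check function and $\mathcal K_h$ the Gaussian kernel with bandwidth $h=n^{-1/4}$. Following Fernandes et al. (2021) and He et al. (2023), minimize the sample average of
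$$(\rho_\tau*\mathcal K_h)\big(Y-Z^Ta-\langle X,u\rangle\big)$$
over $a\in\mathbb R^d$ and $u=P_{n^{1/3}}u$. The *pilot* is the functional part of the minimizer. We set it to zero if there is no unique minimizer or if its $L^2$ norm exceeds $n^{\mu+1}$.

Compute pilots $\tilde\beta'$ and $\tilde\beta$ from the two halves of the sample. They are deliberately undersmoothed, so that their bias in the norm $\|\cdot\|_*$ is $O(n^{-1/2})$.

### 2.2 Estimation Procedure

Put $N=n\delta^2$ and define three resolutions,
$$K_1=n^{1/(2r+2\nu+1)},\qquad K_2=N^{1/(2r+2\mu+1)},\qquad K_3=(N/k_*)^{1/(2r+2\mu)},\quad\text{where } k_*=\min(k,K_2). \tag{3}$$
They satisfy $1\le K_2\le\min(K_1,K_3)$. The first is appropriate for estimating the sum, and the second for estimating the coefficients without using sparsity. Accordingly, set
$$\hat g=P_{K_1}\tilde\beta_+,\qquad \bar\beta=P_{K_2}\tilde\beta .$$
The third is the finest resolution at which an oscillation filling a window of length $1/k_*$ can be attributed to the right curve.

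If $k\ge K_2$, our estimator is $\hat\beta=\bar\beta$. Otherwise let $K=\min(K_1,K_3)$, $J=\operatorname{lev}(K)$ and $J_2=\operatorname{lev}(K_2)$. Keep the scaling coefficients of $\tilde\beta$ and set all levels above $J$ to zero.

At each level $j_0\le j\le J$, give each index $i$ a label $\lambda_i\in\{0,1,\dots,m,*\}$. With $e_l$ the $l$th unit vector of $\mathbb R^m$, the fitted coefficient is
$$b_i(\lambda)=\begin{cases}0,&\lambda_i=0,\\ \tilde\beta'_{+,ji}\,e_l,&\lambda_i=l\in\{1,\dots,m\},\\ \tilde\beta_{ji},&\lambda_i=* .\end{cases}$$
Thus label $l$ assigns the estimated sum to curve $l$, and label $*$ leaves the coefficient unrestricted.

Let $M_j$ be the smaller of $2^j$ and the least power of two that is at least $k2^{(2r+1)(J-j)}$. Let $C_1=4m(2c_\psi+1)$, where $c_\psi$ is the support constant of the wavelets given in Section S2. A labeling is *admissible* if

1. it is constant on each of $M_j$ equal blocks of consecutive indices;
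2. it changes value at most $C_1k$ times;
3. it has at most $D_j=C_1k+w2^j1\{j\le J_2\}$ stars.

Choose an admissible $\hat\lambda$ that minimizes $\sum_i|\tilde\beta_{ji}-b_i(\lambda)|^2$, and set $\hat\beta_{ji}=b_i(\hat\lambda)$. Dynamic programming over the block, the label and the two counts finds $\hat\lambda$ in polynomial time. At the finest levels there are only $O(k)$ blocks, which is what avoids the usual logarithmic cost of searching for change points.

## 3 Large Sample Properties

Conditions 1–3 in Section S1 require a sub-Gaussian design satisfying (2) jointly with $Z$, Hölder coefficients, and a regular conditional error density. Constants, including those in $\asymp$, do not depend on $n$, $k\ge1$, $w\in[0,1]$ or $\delta$. The upper bounds are uniform in $\alpha$ and in the law of $(Z,X,\varepsilon)$. The lower bounds hold for every law satisfying the conditions, even when that law and $\alpha$ are known.

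### 3.1 Minimax Rate and the Functional Oracle Property

Define
$$R_n^{\rm or}(k,w)=\sup_S\,\inf_{\hat\beta}\sup_{\beta\in\mathcal B(S)}E\|\hat\beta-\beta\|_2^2,\qquad R_n(k,w)=\inf_{\hat\beta}\sup_{\beta\in\mathcal B(k,w)}E\|\hat\beta-\beta\|_2^2,$$
where $S$ ranges over $(k,w)$-patterns and the infima range over all estimators. In the first expression the estimator may use $S$.

**Theorem 1 (Known Active Regions).** Under Conditions 1–3,
$$R_n^{\rm or}(k,w)\le C\big(K_1^{-2r}+wK_2^{-2r}\big).$$
The reverse inequality holds, with another constant, if $w=0$ or $w\ge1/K_2$.

**Theorem 2 (Unknown Active Regions).** Under Conditions 1–3,
$$R_n(k,w)\asymp K_1^{-2r}+wK_2^{-2r}+K_3^{-2r}.$$
Explicitly, with $N=n\delta^2$,
$$R_n(k,w)\asymp n^{-\frac{2r}{2r+2\nu+1}}+wN^{-\frac{2r}{2r+2\mu+1}}+\min\Big\{\Big(\frac kN\Big)^{\frac{r}{r+\mu}},\ N^{-\frac{2r}{2r+2\mu+1}}\Big\}.$$
The estimator of Section 2.2 attains this rate. In particular, $R_n(k,0)\asymp R_n^{\rm or}(k,0)$ if and only if
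$$\delta^{-2}K_1^{2(\mu-\nu)}=O(K_1/k_*). \tag{4}$$
For fixed $k$ and $\delta$, condition (4) is $\mu-\nu\le1/2$.

**Remark 1.** In the Gaussian example, the left side of (4) has the order of the variance inflation factor at frequency $K_1$. The right side is the number of basis functions per window. Each window needs only one assignment decision, and all its basis functions contribute evidence to that decision. This is why a diverging variance inflation factor can be harmless.

**Remark 2.** The threshold can be read from the sample paths. By (2), the reproducing kernel Hilbert space of each curve is the Sobolev space $H^\nu$, and expansion in wavelets gives
$$E\|X_1-X_2\|_{H^\nu}^2\asymp\delta^2\sum_j2^{j(1+2\nu-2\mu)} .$$
For fixed $k$ and $\delta$ and disjoint regions, the oracle rate thus fails exactly when the difference of two curves lies in that space in mean square. This is a trace criterion of the kind in Driscoll (1973).

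**Remark 3.** Exact zeros can be added at almost no cost. Suppose $\hat\beta$ has risk at most $R$. Cut $[0,1]$ into $M$ equal cells, and set $\hat\beta_l$ to zero on each cell where $\int\hat\beta_l^2\le MR$. The new risk is at most $2(1+mM^2)R$. By Markov's inequality, with probability at least $1-1/M$ the new estimate of each $\beta_l$ vanishes on every cell where $\beta_l$ does. Here $M$ may diverge arbitrarily slowly.

### 3.2 Margin Condition

Oracle properties usually require the nonzero parameters to be large. A continuous coefficient is small near the boundary of its support, so the natural substitute is
$$\operatorname{Leb}\{t:0<|\beta_+(t)|\le x\}\le C_Mx^{1/r}\quad\text{for all }x>0. \tag{5}$$
Condition 9(i) of Liu et al. (2025) plays a similar role.

The exponent in (5) is the most favorable one that an ordinary support boundary allows. Indeed, suppose $\beta_+$ vanishes just to the left of $s$ and is nonzero just to the right. Then $|\beta_+(t)|\le C|t-s|^r$, so the left side of (5) is at least $cx^{1/r}$ for small $x$.

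**Theorem 3 (Rate under a Margin Condition).** Assume Conditions 1–3, and fix a sufficiently large $C_M$. For every $k\ge1$, the minimax risk over the $\beta\in\mathcal B(k,0)$ that satisfy (5) has exact order
$$n^{-\frac{2r}{2r+2\nu+1}}+N^{-\frac{2r+1}{2r+2\mu+1}} .$$
The oracle risk over this class has the order of the first term. For fixed $\delta$, the oracle rate is therefore attainable if and only if
$$\mu-\nu\le\frac12+\frac{2\nu+1}{4r}.$$

### 3.3 Fixed Coefficients and Simultaneous Confidence Bands

Let $\mathcal C$ consist of the coefficients satisfying Condition 2 for which $\beta_l=0$ when $l\ge3$ and, for some $s\in[1/4,3/4]$,
$$\beta_1=0\text{ on }[s,1],\qquad\beta_2=0\text{ on }[0,s].$$
One curve acts early in the season and the other acts late. With the uniform metric, $\mathcal C$ is compact.

**Theorem 4 (Lower Bounds at Fixed Coefficients).** Assume Conditions 1–3, with $\delta$ and the law of $(Z,X,\varepsilon)$ not depending on $n$. Let $\hat\beta_n$ be any sequence of estimators, and let $0<\eta_n\to0$. For all $\beta$ in a dense $G_\delta$ subset of $\mathcal C$, the supports of $\beta_1$ and $\beta_2$ are exactly $[0,s]$ and $[s,1]$, and

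(i) $\displaystyle\limsup_{n\to\infty}P_\beta\big\{\|\hat\beta_n-\beta\|_2>\eta_nn^{-r/(2r+2\mu)}\big\}=1$;

(ii) $\displaystyle\limsup_{n\to\infty}P_\beta\big\{\|\hat\beta_n-\beta\|_\infty>\eta_nn^{-r/(2r+2\mu+1)}\big\}=1$.

**Remark 4.** If $\mu-\nu>1/2$, part (i) rules out $\|\hat\beta_n-\beta\|_2=O_p(K_1^{-r})$ at every fixed $\beta\in\mathcal C$, whatever the penalty or tuning rule. Theorem 2 shows that the exponent in (i) is then sharp.

This failure is specific to local sparsity. If only one fixed coefficient is nonzero anywhere, then assigning $\hat g$ to the curve with the largest $\|\bar\beta_l\|_2$ gives the oracle rate in probability, because $\bar\beta$ is consistent.

**Remark 5.** For uniform error, the oracle rate is lost as soon as $\mu>\nu$. By Lemma 2, the oracle has uniform error $O_p(K_1^{-r}\sqrt{\log n})$ on $\mathcal C$. The estimator $\bar\beta$, which ignores sparsity, has uniform error $O_p(K_2^{-r}\sqrt{\log n})$. Part (ii) says that no estimator improves the latter exponent throughout $\mathcal C$.

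Now consider bands that cover $\beta$ on all of $[0,1]$ with asymptotically positive probability at each $\beta\in\mathcal C$. Their maximal width cannot be $O_p(\eta_nK_2^{-r})$ at every such $\beta$. This follows by applying (ii), with $\sqrt{\eta_n}$, to their centers. The remark does not apply to bands required to cover only on the true active region, as in Liu et al. (2025).

## 4 An Example with Two Temperature Curves

Write the centered maximum and minimum temperatures as $X_1=U+\delta V$ and $X_2=U-\delta V$. Let the daily midpoint $U$ be a stationary Ornstein–Uhlenbeck process, so that $\nu=1$. Let $V$ be an independent stationary Gaussian process with spectral density $(1+\omega^2)^{-\mu}$. Then (2) holds. Take $r=2$. These values are illustrative and have not been estimated from the Kansas data.

For $\mu=2$ and $\delta=1$, Theorems 1–3 give four different exponents.

| Information about the active regions | Minimax risk |
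|---|---|
| None | $n^{-4/9}$ |
| Disjoint, with boundedly many intervals | $n^{-1/2}$ |
| Disjoint, with the margin condition (5) | $n^{-5/9}$ |
| Disjoint and known | $n^{-4/7}$ |

Local sparsity improves the rate by a power of $n$, but even the margin condition leaves a polynomial gap to the oracle. With $k$ intervals the second entry becomes $(k/n)^{1/2}$, until the gain disappears at $k\asymp n^{1/9}$.

For $\mu=1$, the two curves have correlation $(1-\delta^2)/(1+\delta^2)$ when $U$ and $V$ have the same law. Without sparsity the risk is $(n\delta^2)^{-4/7}$, which deteriorates as soon as $\delta\to0$. With disjoint regions and fixed $k$, the rate $n^{-4/7}$ survives exactly as long as $\delta^{-2}=O(n^{1/7})$.

## 5 Conclusions and Discussion

Under Conditions 1–3, not knowing the active regions contributes the term $K_3^{-2r}$ to the minimax risk. The least favorable alternatives for this term all have the same sum $\beta_+$. The loss would therefore remain if the total effect of temperature were known at every time. It comes entirely from attributing that effect to a curve.

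The lower bounds apply to CLoSE, but we have not shown that CLoSE attains the upper bounds. Our estimator uses $(r,\nu,\mu,\delta,k,w)$, and the cost of adapting to these quantities is open. So are the sharp rates for margin exponents between $0$ and $1/r$, and for coefficients that lose smoothness at the boundary of their support.

# Supplementary Document

## S1 Conditions

For $u\in L^2[0,1]$, let $\mathcal Fu$ be the unitary Fourier transform of its extension by zero, and put
$$\|u\|_{-s}^2=\int(1+\omega^2)^{-s}|\mathcal Fu(\omega)|^2\,d\omega .$$
This is the dual norm of $H^s[0,1]$. The norm $\|\cdot\|_*$ is defined in (2). We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm.

**Condition 1.** We have $1/2<\nu\le\mu$ and $n^{-1/2}\le\delta\le1$. For all $a\in\mathbb R^d$ and $u\in L^2[0,1]^m$,
$$E(Z^Ta+\langle X,u\rangle)^2\ge C_0^{-1}(|a|^2+\|u\|_*^2),\qquad\|Z^Ta+\langle X,u\rangle\|_{\psi_2}^2\le C_0(|a|^2+\|u\|_*^2).$$

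**Condition 2.** We have $r\ge1$ and $\|\beta_l\|_{(r)}\le L$ for every $l$. Here, with $r_0=\lceil r\rceil-1$,
$$\|u\|_{(r)}=\max_{0\le i\le r_0}\|u^{(i)}\|_\infty+\sup_{s\ne t}\frac{|u^{(r_0)}(s)-u^{(r_0)}(t)|}{|s-t|^{r-r_0}} .$$

**Condition 3.** Almost surely, the conditional density $f$ of $\varepsilon$ given $(Z,X)$ is bounded by $C_0$ and is $C_0$-Lipschitz. It also satisfies $f(0)\ge1/C_0$ and $\int f'^2/f\le C_0$.

**Remark 6.** Condition 1 holds in the Gaussian examples if $Z$ is bounded and independent of $X$, with $EZZ^T$ nonsingular. It also holds for curves bounded in $L^2$: take $U=\sum\pm2^{-j\nu}\psi_{ji}$ and $V_l=\sum\pm2^{-j\mu}\psi_{ji}$ with independent random signs. Condition 3 covers suitably centered normal and Cauchy errors. Its Fisher information bound is used only in the lower bounds.

We do not use Condition 1 of Liu et al. (2025). It asks for bounded curves whose Gram matrix of $K$ B-spline scores has all eigenvalues of order $1/K$, and this cannot hold as $K\to\infty$. For B-splines $B_i$ summing to one, the Cauchy–Schwarz inequality gives $\sum_i(\int X_lB_i)^2\le CK^{-1}\|X_l\|_2^2$. The trace is thus $O(1/K)$, and the smallest eigenvalue is $O(K^{-2})$. This explains why their rate $\sqrt{K/n}$ involves neither $\nu$ nor $\mu$. Roche (2019) makes a related observation about restricted eigenvalues.

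## S2 Some Lemmas

Constants $c,C$ depend only on $m,d,\tau,r,L,\nu,\mu,C_0$ and the wavelet basis, and also on $C_M$ in Theorem 3. We use the following properties of the basis (Cohen et al., 1993; Giné and Nickl, 2016, Section 4.3.5).

- **(W1)** $|\psi_{ji}|\le C2^{j/2}$. For a constant $c_\psi\ge1$, $\psi_{ji}$ vanishes outside $I_{ji}=\{t\in[0,1]:|t-i2^{-j}|\le c_\psi2^{-j}\}$.
- **(W2)** $|u_{ji}|\le C\|u\|_{(r)}2^{-j(r+1/2)}$.
- **(W3)** For $s\in\{\nu,\mu\}$, $\|u\|_{H^s}^2\asymp\sum2^{2js}u_{ji}^2$. By duality, $\|u\|_{-s}^2\asymp\sum2^{-2js}u_{ji}^2$.

Call a random element $\xi$ of a finite-dimensional Hilbert space *sub-Gaussian* if $\|\Lambda(\xi)\|_{\psi_2}\le C$ for every linear functional $\Lambda$ of norm at most one. Sums of $n$ independent centered sub-Gaussian elements, divided by $\sqrt n$, are sub-Gaussian (Vershynin, 2018, Proposition 2.6.1). If $\Pi$ is an orthogonal projection of rank at most $D$, with $D\ge1$, a union bound over a $1/2$-net of size $5^D$ gives
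$$P\{|\Pi\xi|^2>C(D+x)\}\le e^{-x},\qquad x\ge0. \tag{S.1}$$

The first lemma is a Bahadur representation in the style of He et al. (2023), allowing for the truncation error.

**Lemma 1.** Under Conditions 1–3, each of the two pilots has a representation
$$\tilde\beta-P_{n^{1/3}}\beta=n^{-1/2}(\xi+\zeta),$$
where $\xi$ is sub-Gaussian for the norm $\|\cdot\|_*$ and $E\|\zeta\|_*^4\le C$.

*Proof.* For bounded $n$ take $\xi=0$, since $\|\tilde\beta\|_2\le n^{\mu+1}$. Now let $n$ be large.

Choose coordinates $\theta\in\mathbb R^p$, with $p\asymp n^{1/3}$, for the pairs $(a,u)$ in the minimization, such that $Z^Ta+\langle X,u\rangle=W^T\theta$ and $EWW^T=I$. By Condition 1, $|\theta|^2\asymp|a|^2+\|u\|_*^2$ and $W$ is sub-Gaussian. Let $\theta^0$ represent $(\alpha,P_{n^{1/3}}\beta)$. Then $Y=W^T\theta^0+R+\varepsilon$, where $R=\langle X,\beta-P_{n^{1/3}}\beta\rangle$. By (W2), (W3) and $r+\nu>3/2$,
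$$ER^2\le Cn^{-2(r+\nu)/3}\le C/n .$$

Let $\mathbb P_n$ be the average over the half-sample and $G$ the standard normal distribution function. The gradient and Hessian of the convex objective at $\theta^0+x$ are
$$\Psi(x)=\mathbb P_n\big[\{G((W^Tx-R-\varepsilon)/h)-\tau\}W\big],\qquad\nabla\Psi(x)=\mathbb P_n\big[\mathcal K_h(W^Tx-R-\varepsilon)WW^T\big].$$
Put $H=E\{f(0)WW^T\}$. Its eigenvalues lie in $[1/C_0,C_0]$.

*(1) The gradient.* If $F$ is the conditional distribution function of $\varepsilon$, then
$$E\{G((-R-\varepsilon)/h)\mid Z,X\}=\int F(-R-hz)\,dG(z).$$
By Condition 3 and the symmetry of the kernel, this differs from $\tau$ by at most $C(|R|+h^2)$. Applying the Cauchy–Schwarz inequality in each unit direction gives $|E\Psi(0)|\le Cn^{-1/2}$.

The vector $\xi_0=-\sqrt nH^{-1}\{\Psi(0)-E\Psi(0)\}$ is sub-Gaussian because $|G-\tau|\le1$. By (S.1), $|\Psi(0)|\le Cn^{-1/3}$ with probability at least $1-e^{-p}$.

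*(2) The Hessian.* Fix $|x|\le n^{-1/4}$ and $|v|=1$, and let $T=\mathcal K_h(W^Tx-R-\varepsilon)(W^Tv)^2$. Conditioning on $(Z,X)$ gives
$$|ET-v^THv|\le CE\{(|W^Tx|+|R|+h)(W^Tv)^2\}\le Cn^{-1/4}.$$
It also gives $ET^s\le C_0h^{1-s}E(W^Tv)^{2s}\le s!\,C^sh^{1-s}$ for integers $s\ge2$. Bernstein's inequality then yields
$$P\{|\mathbb P_nT-ET|>n^{-1/6}/2\}\le2\exp(-cnh\,n^{-1/3})=2\exp(-cn^{5/12}).$$

Take $n^{-5}$-nets for $x$ and $v$. They contain at most $\exp(Cn^{1/3}\log n)$ pairs, so a union bound applies. By (S.1), all observed $W$ have $|W|\le n$ except with probability at most $ne^{-cn^2}$. On that event $v^T\nabla\Psi(x)v$ is Lipschitz in $(x,v)$ with constant $Cn^3h^{-2}=Cn^{7/2}$, so the discretization error is $O(n^{-3/2})$. Thus
$$\sup_{|x|\le n^{-1/4}}\|\nabla\Psi(x)-H\|_{\rm op}\le n^{-1/6}$$
with probability at least $1-\exp(-cn^{1/3})$.

*(3) The expansion.* Let $\Omega$ be the event on which both bounds hold. On $\Omega$ the objective is strongly convex on $|x|\le n^{-1/4}$, and $x^T\Psi(x)>0$ on the boundary of this ball. It therefore has a unique global minimizer $\tilde x$, and $|\tilde x|\le2C_0|\Psi(0)|\le Cn^{-1/3}$. The functional part has $L^2$ norm at most $C+Cn^{\mu/3}\delta^{-1}|\tilde x|\le n^{\mu+1}$, so it is not reset to zero.

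From $\Psi(\tilde x)=0$ we get $|\Psi(0)+H\tilde x|\le n^{-1/6}|\tilde x|\le Cn^{-1/2}$. Hence $|\sqrt n\tilde x-\xi_0|\le C$ on $\Omega$.

Let $\xi$ be the functional part of $\xi_0$, and define $\zeta$ by the identity in the lemma. On $\Omega$ we have $\|\zeta\|_*\le C$. Elsewhere $\|\zeta\|_*\le Cn^{\mu+3/2}+\|\xi\|_*$, and $E\|\xi\|_*^8\le Cp^4$ by (S.1). Since $P(\Omega^c)\le2\exp(-cn^{1/3})$, the fourth moment of $\|\zeta\|_*$ is bounded. ∎

**Lemma 2.** Under Conditions 1–3, for every $t\in[0,1]$,
$$E|\hat g(t)-\beta_+(t)|^4\le CK_1^{-4r},\qquad E|\bar\beta(t)-\beta(t)|^4\le CK_2^{-4r}.$$
Moreover, $E\|\hat g-\beta_+\|_\infty\le CK_1^{-r}\sqrt{\log n}$ and $E\|\bar\beta-\beta\|_\infty\le CK_2^{-r}\sqrt{\log n}$.

*Proof.* Let $1\le K\le n^{1/3}$. By (W1) and (W2), $\|\beta-P_K\beta\|_\infty\le CK^{-r}$. By (W1), (W3) and the Cauchy–Schwarz inequality,
$$|P_Ku_+(t)|\le CK^{\nu+1/2}\|u\|_*,\qquad|P_Ku(t)|\le C\delta^{-1}K^{\mu+1/2}\|u\|_* .$$
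Apply Lemma 1, using $K_2\le K_1\le n^{1/3}$ and the identities
$$n^{-1/2}K_1^{\nu+1/2}=K_1^{-r},\qquad N^{-1/2}K_2^{\mu+1/2}=K_2^{-r}.$$
This proves the pointwise bounds.

The bounds for the bias and for $\zeta$ are already uniform in $t$. For $\xi$, use $\|P_K\xi_+\|_\infty\le C\sum_{j\le\operatorname{lev}(K)}2^{j/2}\max_i|\xi_{+,ji}|$ and $E\max_i|\xi_{+,ji}|\le C2^{j\nu}\sqrt{\log n}$. The same argument applies to $P_K\xi$, with $\delta^{-1}2^{j\mu}$ in place of $2^{j\nu}$. ∎

The next lemma is a standard model selection bound; compare Birgé and Massart (2001).

**Lemma 3.** Let $y=b+\sigma(\xi+\zeta)$ in a Euclidean space, where $\xi$ is sub-Gaussian and $E|\zeta|^2\le C$. Let $\hat b$ be a nearest point to $y$ in a fixed union of $Q$ affine subspaces of dimension at most $D$. For every fixed $b^\circ$ in this union,
$$E|\hat b-b|^2\le2|b^\circ-b|^2+C\sigma^2(1+D+\log Q).$$

*Proof.* For each of the subspaces $A$, let $\Pi_A$ project onto the linear span of $A-b^\circ$, which has dimension at most $D+1$. Put $T=\sigma(\max_A|\Pi_A\xi|+|\zeta|)$. Since $|y-\hat b|\le|y-b^\circ|$,
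$$|\hat b-b|^2-|b^\circ-b|^2\le2\sigma(\xi+\zeta)^T(\hat b-b^\circ)\le2T\big(|\hat b-b|+|b^\circ-b|\big).$$
Hence $|\hat b-b|\le|b^\circ-b|+2T$. By (S.1) and a union bound, $ET^2\le C\sigma^2(1+D+\log Q)$. ∎

All lower bounds use one oscillating function. Let $q=\lceil\mu\rceil$. Put $\Phi(t)=\{t(1-t)\}^{r+q}$ on $[0,1]$ and $\Phi=0$ elsewhere, and let $\phi=\Phi^{(q)}$. The *bump* on a cell $[t_0,t_0+\Delta]\subset[0,1]$ is the function $\Delta^r\phi((t-t_0)/\Delta)$.

**Lemma 4.** Let $u$ be the sum of the bumps on $M$ cells of length $\Delta$ with disjoint interiors. Then
$$\|u\|_{(r)}\le C,\qquad\|u\|_\infty\asymp\Delta^r,\qquad\|u\|_2^2\asymp M\Delta^{2r+1},\qquad\|u\|_{-s}^2\le CM\Delta^{2r+2s+1}\quad(0\le s\le q).$$
If $M=1$, then also $\operatorname{Leb}\{0<|u|\le x\}\le Cx^{1/r}$ for all $x>0$.

*Proof.* By Leibniz's rule, $\phi(t)=\{t(1-t)\}^r\pi(t)$ on $[0,1]$, where $\pi$ is a nonzero polynomial of degree at most $q$. So $\phi$ is $r$-Hölder on $\mathbb R$, and its derivatives up to order $r_0$ vanish at $0$ and $1$. The first three claims follow by scaling. For the Hölder bound, two points in different cells are compared through the cell endpoints.

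Next, $u=U^{(q)}$, where $U$ is the sum of the functions $\Delta^{r+q}\Phi((t-t_0)/\Delta)$ over the cells. Since $(1+\omega^2)^{-s}\le\Delta^{2s}(1+|\Delta\omega|^{-2q})$, Plancherel's identity gives
$$\|u\|_{-s}^2\le\Delta^{2s}\big(\|u\|_2^2+\Delta^{-2q}\|U\|_2^2\big)\le CM\Delta^{2r+2s+1}.$$

By Rolle's theorem, $\pi$ has $q$ distinct zeros in $(0,1)$. They are therefore simple, and there are no others. Thus $\phi$ has finitely many zeros in $[0,1]$, each of order at most $r$. It follows that $\operatorname{Leb}\{0<|\phi|\le x\}\le Cx^{1/r}$, and this inequality is invariant under the scaling that defines a bump. ∎

**Lemma 5.** Let $P_\beta$ be the law of the sample, with $\alpha$ fixed. Under Conditions 1 and 3:

(i) $\operatorname{TV}(P_\beta,P_{\beta'})\le C\sqrt n\,\|\beta-\beta'\|_*$.

(ii) There is $c_1>0$ with the following property. Suppose $v_1,\dots,v_M\in L^2[0,1]^m$ are supported on intervals with disjoint interiors, and satisfy $n\|v_a\|_*^2\le c_1$ and $\|v_a\|_2^2\ge A$. Then, for any $\beta^0$, every estimator has risk at least $MA/16$ at some point $\beta^0+\sum_a\omega_av_a$ with $\omega\in\{0,1\}^M$.

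*Proof.* The Fisher information bound gives $\int\{\sqrt{f(y-x)}-\sqrt{f(y)}\}^2dy\le C_0x^2/4$. The squared Hellinger distance for one observation is thus at most $CE\langle X,\beta-\beta'\rangle^2$. Squared Hellinger distance is subadditive over independent observations, and Hellinger distance dominates total variation. This proves (i).

Choose $c_1$ so that neighboring vertices of the cube are at total variation distance at most $1/2$. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), any estimator of $\omega$ makes at least $M/4$ errors in expectation at some vertex. Given $\hat\beta$, estimate $\omega_a$ by the closer alternative in $L^2$ on the $a$th interval. Each error costs at least $A/4$, which proves (ii). ∎

## S3 Proofs of Theorems

In the lower bounds, $c_2>0$ is a constant small enough for Condition 2 and the hypothesis $n\|v_a\|_*^2\le c_1$ of Lemma 5 to hold.

### S3.1 Proof of Theorem 1

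Given $S$, estimate $\beta_l$ by $\hat g$ where only curve $l$ is active, by $\bar\beta_l$ on the rest of $S_l$, and by zero elsewhere. Integrating the pointwise bounds of Lemma 2 gives the upper bound.

For the first lower bound, take $S_1=[0,1]$ and leave the other regions empty. Cut $[0,1]$ into $\lceil K_1\rceil$ cells of length $\Delta$, and let $v_a$ be $c_2e_1$ times the bump on cell $a$. By Lemma 4,
$$n\|v_a\|_*^2\le Cc_2^2n\Delta^{2r+2\nu+1}\le Cc_2^2 .$$
Apply Lemma 5 with the constant baseline $\beta^0=(L/2)e_1$. It gives the bound $cK_1^{-2r}$.

If $w\ge1/K_2$, take instead $S_1=S_2=[0,w]$. This interval contains $\lfloor wK_2\rfloor\ge wK_2/2$ cells of length $\Delta=1/K_2$. Let $v_a$ be $c_2(e_1-e_2)$ times the bump on cell $a$. Its components sum to zero, so
$$n\|v_a\|_*^2\le Cc_2^2N\Delta^{2r+2\mu+1}=Cc_2^2 .$$
Lemma 5 with $\beta^0=0$ gives the bound $cwK_2^{-2r}$. ∎

### S3.2 Proof of Theorem 2

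**(1) Lower bound.** Let $k'=\lfloor k_*\rfloor\ge k_*/2$. Cut $[0,1]$ into $k'$ equal windows, and cut each window into $\lceil K_3/k'\rceil$ cells. Since $k'\le K_3$, the cell length satisfies $1/(2K_3)\le\Delta\le1/K_3$. Let $u_a$ be $c_2$ times the sum of the bumps in window $a$. Consider
$$\beta_1=\sum_a\omega_au_a,\qquad\beta_2=\sum_a(1-\omega_a)u_a,\qquad\omega\in\{0,1\}^{k'},$$
with all other coefficients zero. These lie in $\mathcal B(k,0)$ and have the same sum. Changing $\omega_a$ from $0$ to $1$ adds $v_a=(e_1-e_2)u_a$. By Lemma 4,
$$\|v_a\|_2^2\asymp\frac{c_2^2\Delta^{2r}}{k'},\qquad n\|v_a\|_*^2\le\frac{Cc_2^2N\Delta^{2r+2\mu}}{k'}\le\frac{Cc_2^2k_*}{k'}\le2Cc_2^2 .$$
Lemma 5 gives $R_n(k,w)\ge cK_3^{-2r}$.

The constructions in Section S3.1 supply the term $K_1^{-2r}$, and also $wK_2^{-2r}$ when $w\ge1/K_2$. If $w<1/K_2$, then
$$wK_2^{-2r}\le N^{-(2r+1)/(2r+2\mu+1)}\le N^{-r/(r+\mu)}\le K_3^{-2r}.$$
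This completes the lower bound.

**(2) A comparison labeling.** If $k\ge K_2$, then $K_3=K_2$ and Lemma 2 gives the upper bound. So assume $k<K_2$. Fix a $(k,w)$-pattern $S$, a coefficient $\beta\in\mathcal B(S)$ and a level $j_0\le j\le J$.

Call an index $i$ *exceptional* if $I_{ji}$ contains one of the at most $2mk$ interval endpoints of the pattern. There are at most $2mk(2c_\psi+1)=C_1k/2$ such indices. Call a block exceptional if it contains one.

Along a run of consecutive nonexceptional blocks, the union of the $I_{ji}$ is an interval containing no endpoint. The set of active curves is constant on that interval. Define a labeling $\lambda^\circ$ as follows.

- A nonexceptional block receives $0$ if no curve is active, and $l$ if only curve $l$ is active.
- A nonexceptional block with several active curves receives $*$ if $j\le J_2$, and $0$ otherwise.
- An exceptional block receives $*$ if $M_j=2^j$, and $0$ otherwise.

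Changes of label occur only next to exceptional blocks, so there are at most $C_1k$ of them. Starred exceptional blocks are single indices. A nonexceptional index with several active curves has $[i2^{-j},(i+1)2^{-j}]$ inside the overlap, so there are at most $w2^j$ such indices. Hence $\lambda^\circ$ is admissible.

Let $b=(\beta_{ji})_i$. Define $b_i^\circ=\beta_{ji}$ at the stars of $\lambda^\circ$, and $b_i^\circ=b_i(\lambda^\circ)$ elsewhere. The difference $b^\circ-b$ has three sources.

First, at an index labeled $l$ we have $\beta_{ji}=\beta_{+,ji}e_l$. By Lemma 1 and (W3), the mean squared error there is at most $C2^{2j\nu}/n$.

Second, if $j>J_2$, the overlap indices labeled $0$ contribute at most $Cw2^{-2jr}$ by (W2).

Third, if $M_j<2^j$, the exceptional blocks contain at most $Ck2^j/M_j$ indices. By (W2) they contribute at most
$$CkM_j^{-1}2^{-2jr}\le C2^{-(2r+1)(J-j)}2^{-2jr}=C2^{-2Jr}2^{-(J-j)} .$$
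Altogether,
$$E|b^\circ-b|^2\le C\Big\{\frac{2^{j(2\nu+1)}}n+w2^{-2jr}1\{j>J_2\}+2^{-2Jr}2^{-(J-j)}\Big\}. \tag{S.2}$$

**(3) The cost of choosing the labeling.** Since $M_j\le2k2^{(2r+1)(J-j)}$, the number $Q_j$ of admissible labelings satisfies
$$\log Q_j\le\log\sum_{s\le C_1k}\binom{M_j}{s}(m+2)^{s+1}\le Ck(1+J-j).$$
Here we used $\sum_{s\le B}\binom Ms\le\{e(M+B)/B\}^B$ for positive integers $B$.

Condition on the half-sample that gives $\tilde\beta'$. Each admissible labeling then defines a fixed affine space of dimension at most $mD_j$, obtained by leaving the starred coordinates free. The point $b^\circ$ lies in their union, and $(\hat\beta_{ji})_i$ is a nearest point of the union to $(\tilde\beta_{ji})_i$.

By (W3), the map $u\mapsto(\delta2^{-j\mu}u_{ji})_i$ has norm at most $C$ from $\|\cdot\|_*$ to the Euclidean norm. Lemma 1 therefore shows that Lemma 3 applies with $\sigma^2=2^{2j\mu}/N$. We obtain
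$$E\sum_i|\hat\beta_{ji}-\beta_{ji}|^2\le2E|b^\circ-b|^2+\frac{C2^{2j\mu}}N\big\{k(1+J-j)+w2^j1\{j\le J_2\}\big\}. \tag{S.3}$$

**(4) Summation.** The scaling coefficients contribute at most $C/N$, and the levels above $J$ contribute at most $CK^{-2r}$. Summing (S.2) and (S.3) over $j$ gives
$$E\|\hat\beta-\beta\|_2^2\le C\Big\{K^{-2r}+\frac{K^{2\nu+1}}n+\frac{kK^{2\mu}}N+wK_2^{-2r}+\frac{wK_2^{2\mu+1}}N\Big\}.$$
The second term is at most $K^{-2r}$ because $K\le K_1$. So is the third, because $K\le K_3$. The last two terms are equal. Since $K^{-2r}\le K_1^{-2r}+K_3^{-2r}$, the upper bound follows.

Finally, for $w=0$ the two risks have the same order exactly when $K_1=O(K_3)$. This means
$$k_*K_1^{2r+2\mu}=O(N)=O\big(\delta^2K_1^{2r+2\nu+1}\big),$$
which is (4). ∎

### S3.3 Proof of Theorem 3

**(1) Upper bound.** We use a plug-in rule, analyzed as in Audibert and Tsybakov (2007). Let $\hat l(t)$ be the smallest maximizer of $|\bar\beta_l(t)|$ over $l$, and put $\check\beta(t)=\hat g(t)e_{\hat l(t)}$.

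For almost every $t$ we have $\beta(t)=\beta_+(t)e_{l(t)}$ for some $l(t)$. Hence
$$|\check\beta(t)-\beta(t)|^2\le2|\hat g(t)-\beta_+(t)|^2+4\beta_+(t)^2\,1\{\hat l(t)\ne l(t)\}.$$
The first term contributes at most $CK_1^{-2r}$ to the risk.

The event $\hat l(t)\ne l(t)$ implies $|\bar\beta(t)-\beta(t)|\ge|\beta_+(t)|/2$. Put $x_0=K_2^{-r}$. By Lemma 2, this event has probability at most $\min\{1,Cx_0^4/\beta_+(t)^4\}$. Integrate separately over $\{0<|\beta_+|\le x_0\}$ and the sets $\{2^ix_0<|\beta_+|\le2^{i+1}x_0\}$ for $i\ge0$. By (5), the second term contributes at most
$$Cx_0^{2+1/r}\Big(1+\sum_{i\ge0}2^{-i(2-1/r)}\Big)\le CK_2^{-2r-1}.$$

**(2) Lower bound.** In the first construction of Section S3.1 we have $\beta_1\ge L/4$ if $c_2$ is small. So (5) holds when $C_M\ge(4/L)^{1/r}$. This gives the bound $cK_1^{-2r}$ even for the oracle, and Theorem 1 shows that the oracle attains it.

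Next let $u$ be $c_2$ times one bump of length $1/K_2$. By Lemma 4, both $ue_1$ and $ue_2$ satisfy (5) when $C_M\ge Cc_2^{-1/r}$. Their difference $v$ satisfies $n\|v\|_*^2\le Cc_2^2$ and $\|v\|_2^2\asymp c_2^2K_2^{-2r-1}$. Lemma 5 with $M=1$ gives the second term.

For fixed $\delta$, the oracle rate is attained exactly when
$$(2r+1)(2r+2\nu+1)\ge2r(2r+2\mu+1).$$
This rearranges to the stated threshold. ∎

### S3.4 Proof of Theorem 4

Lower bounds at a fixed function, with an arbitrarily slowly vanishing factor, are known in nonparametric regression (Antos et al., 2000). We use the classical Baire category argument, which applies because $\mathcal C$ is compact by the Arzelà–Ascoli theorem.

The two parts are treated together. For (i), let $\|\cdot\|=\|\cdot\|_2$ and $\Delta_n=n^{-1/(2r+2\mu)}$. For (ii), let $\|\cdot\|=\|\cdot\|_\infty$ and $\Delta_n=n^{-1/(2r+2\mu+1)}$. For each integer $M\ge2$ define
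$$\mathcal O_M=\bigcup_{n\ge M}\Big\{\beta\in\mathcal C:P_\beta\big(\|\hat\beta_n-\beta\|>\eta_n\Delta_n^r\big)>1-1/M\Big\}.$$
By Lemma 5(i) and Fatou's lemma, each probability is lower semicontinuous in $\beta$. So $\mathcal O_M$ is open. We show that it is dense.

**(1) Opening a gap.** Take $\beta\in\mathcal C$ with switching time $s$. Extend $\beta_1$ by zero to the right and $\beta_2$ by zero to the left. For small $\gamma>0$, put
$$\beta^\gamma=(1-\gamma)\{\beta_1(\cdot+\gamma)e_1+\beta_2(\cdot-\gamma)e_2\}.$$
Then $\beta^\gamma\to\beta$ uniformly as $\gamma\to0$, and its components have Hölder norm at most $(1-\gamma)L$. They both vanish on the interval $I=[s-\gamma,s+\gamma]\cap[1/4,3/4]$, which has positive length.

**(2) Hiding the switch in the gap.** Keep $\gamma$ and $M$ fixed, and cut $I$ into $M$ equal windows. For (i), fill each window with as many cells of length $\Delta_n$ as fit. For (ii), place one such cell in each window. Let $u_a$ be $\sqrt{\eta_n}$ times the sum of the bumps in window $a$, and set
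$$\beta^{(b)}=\beta^\gamma+e_1\sum_{a\le b}u_a+e_2\sum_{a>b}u_a,\qquad b=0,\dots,M.$$
By Lemma 4, these belong to $\mathcal C$ for large $n$ and converge uniformly to $\beta^\gamma$.

They all have the same sum. So $n\|\beta^{(b)}-\beta^{(0)}\|_*^2$ is at most $C\eta_nn\Delta_n^{2r+2\mu}=C\eta_n$ in case (i), and at most $CM\eta_nn\Delta_n^{2r+2\mu+1}=CM\eta_n$ in case (ii). By Lemma 5(i),
$$\max_b\operatorname{TV}\big(P_{\beta^{(b)}},P_{\beta^{(0)}}\big)\to0 .$$

In both cases, Lemma 4 also gives $\|\beta^{(b)}-\beta^{(b')}\|\ge c_{I,M}\sqrt{\eta_n}\,\Delta_n^r$ for $b\ne b'$. For large $n$ this exceeds $2\eta_n\Delta_n^r$, so the $M+1$ events
$$E_b=\{\|\hat\beta_n-\beta^{(b)}\|\le\eta_n\Delta_n^r\}$$
are disjoint. Consequently
$$\min_bP_{\beta^{(b)}}(E_b)\le\frac1{M+1}+o(1)<\frac1M$$
for large $n$. Some $\beta^{(b)}$ therefore lies in $\mathcal O_M$. Letting $n\to\infty$ and then $\gamma\to0$ proves density.

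**(3) The supports.** For an open interval $I'\subset[0,1]$ with rational endpoints, the set $\{\beta\in\mathcal C:\beta_+\not\equiv0\text{ on }I'\}$ is open. It is also dense. Indeed, if $\beta_+$ vanishes on $I'$, shrink $\beta$ slightly and add a small bump in $I'$, on one side of $s$, to the coefficient that is active on that side.

By Baire's theorem, the intersection of these sets with all the $\mathcal O_M$, for both norms, is a dense $G_\delta$ subset of $\mathcal C$. On it, the supports are exactly $[0,s]$ and $[s,1]$, and both (i) and (ii) hold. ∎
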